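\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newcommand{\argmax}{\mathop{\mbox{\rm arg\,max}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\sloppy

\title{When Simulation Breaks the Curse of Dimensionality in
Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper determines when a nearly feasible and nearly optimal policy, among
all stationary non-randomized policies of a finite constrained Markov decision
process, can be obtained with a number of simulator calls that does not depend
on the number of states. The policy is delivered as a procedure that computes
its action at any given state. When the reward and the costs share a discount
factor, we give such an algorithm. For a fixed discount factor and number of
actions, its number of calls is polynomial in the inverse error and the number
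of constraints. Its running time is exponential in such a polynomial, but is
also independent of the number of states. When the discount factors differ, the
same is possible for errors above twice the relative difference of the two
effective horizons. For every sufficiently small fixed error, however, the
number of calls must grow linearly with the number of states, even with two
actions and one constraint. For small errors, and horizons that differ by a
constant factor and are at least logarithmic in the number of states, we find
the minimax number of calls up to logarithmic factors. It is quadratic in the
number of states.
\end{abstract}

\begin{IEEEkeywords}
constrained Markov decision processes, simulation, curse of dimensionality,
multiple discount factors, sample complexity
\end{IEEEkeywords}

\section{Introduction}

We study the controlled system $x_{t+1}=f(x_t,a_t,w_t)$, $t\geq 0$. Its state
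lies in a finite set $X$ and starts from a fixed $x_0=x$. The action lies in a
nonempty set $A(x_t)\subseteq A$, where $2\leq B:=|A|<\infty$. The disturbances
$w_t$ are independent and uniform on $[0,1]$.

Let $\Pi$ be the set of \emph{all} stationary non-randomized policies. Given a
reward function $R$ and $m\geq 1$ cost functions $C_1,\dots,C_m$, all with
values in $[0,1]$, and discount factors $\gamma,\beta\in(0,1)$, put
\begin{align}
V^{\pi}&=(1-\gamma)\,E\Bigl[\sum_{t\geq0}\gamma^tR(x_t,\pi(x_t),w_t)\Bigr],
\label{eq:V}\\
J_j^{\pi}&=(1-\beta)\,E\Bigl[\sum_{t\geq0}\beta^tC_j(x_t,\pi(x_t),w_t)\Bigr].
\label{eq:J}
\end{align}
With thresholds $K_1,\dots,K_m$, these data form a constrained Markov decision
process (CMDP)~\cite{altman}. Its feasible set is
$\Pi_f^0=\{\pi\in\Pi:J_j^{\pi}\leq K_j\mbox{ for all }j\}$, which we assume to
be nonempty. For $\epsilon\in(0,1)$, we call a policy $\pi$ an
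\emph{$\epsilon$-solution} if
\[
V^{\pi}\geq\max_{\pi'\in\Pi_f^0}V^{\pi'}-\epsilon
\quad\mbox{and}\quad J_j^{\pi}\leq K_j+\epsilon\ \mbox{ for all }j .
\]
We write $\gamma_0=\min\{\gamma,\beta\}$, $\gamma_1=\max\{\gamma,\beta\}$, and
\[
\Gamma=\frac1{1-\gamma},\qquad \Gamma_i=\frac1{1-\gamma_i}\ \ (i=0,1),\qquad
\Delta=\frac{|\gamma-\beta|}{1-\gamma_0}=1-\frac{\Gamma_0}{\Gamma_1}.
\]
Thus $\Delta$ is the relative difference of the two effective horizons.

A \emph{call} to the simulator takes a triple $(y,a,w)$ and returns the values
of $f,R,C_1,\dots,C_m$ there. Since merely printing a policy takes $|X|$ steps,
we let an algorithm deliver its policy one state at a time, as
in~\cite{kmn,rtvx}. An algorithm with \emph{budget} $N$ reads its random numbers
from a fixed table of independent uniform variables. It first runs a planning
phase of at most $N$ calls. Afterwards, given any $y\in X$, it computes $\pi(y)$
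from $y$, the record of the planning phase and the table, with at most $N$
further calls. It retains nothing from one state to the next, so for each
realization of the table $\pi$ is a single member of $\Pi$. An algorithm that
prints a whole policy is the special case with no further calls.

Chang~\cite{chang} proposed simulation as a way around the size of $X$ in this
problem, with one constraint and the two discount factors above. His algorithms
select from a given subset of $\Pi$ and simulate every member of it at every
iteration. Their cost is therefore free of $|X|$ only when the subset is small,
whereas $\Pi$ can have $B^{|X|}$ members, and he closes by asking for a method
that avoids this enumeration. Can simulation remove the dependence on $|X|$ when
no small subset is given?

Without constraints it can. Sparse sampling~\cite{kmn} needs a number of calls
that is independent of $|X|$, and a multilevel estimator~\cite{bjkk} makes this
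number polynomial in $1/\epsilon$. With constraints, optimization over $\Pi$ is
NP-hard~\cite{feinberg} and has a duality gap. Several discount factors cause
further difficulties~\cite{fs,bahmani}. The mixed-integer program of~\cite{dd}
reads the whole model. So do the approximation schemes of~\cite{mcm}, whose
non-randomized policies also use memory.

The known sample bounds for general CMDPs grow with $|X|$. For $\gamma=\beta$
and randomized policies, the bound $\tilde O(|X|^2B\Gamma/\epsilon^2)$
of~\cite{hks} was improved to the optimal $\tilde O(|X|B\Gamma/\epsilon^2)$
in~\cite{vys}. (Here $\tilde O$ hides logarithmic factors, and the bounds are
rescaled to values in $[0,1]$.) The bounds of~\cite{lyv,tys} are free of $|X|$,
but they assume linear structure and allow randomization. Trajectory
trees~\cite{kmntree} can compare all policies in $\Pi$, at a cost proportional
to $\ln|\Pi|$, which is again of order $|X|$.

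We show that the answer depends on whether the discount factors agree.
\begin{enumerate}
\item If $\gamma=\beta$, an $\epsilon$-solution can be found with probability
$1-\delta$ and budget
\[
\bigl(mB\Gamma\ln(3/\delta)/\epsilon\bigr)^{O(\Gamma\ln(B\Gamma))},
\]
with no assumption on the dynamics. If $\gamma\neq\beta$ and $\epsilon>2\Delta$,
the same holds with $\epsilon-2\Delta$ in place of $\epsilon$
(Theorem~\ref{thm:main}).
\item If $\gamma\neq\beta$ and $\epsilon\leq\gamma_0\Delta/1024$, the least
budget for success probability $2/3$ is $\Theta(|X|)$ when the other parameters
are fixed (Theorem~\ref{thm:linear}).
\item Suppose that $m=1$, $\Delta\in[1/4,3/4]$ and $\Gamma_0\geq\log_2|X|$,
that $|X|$ is large, and that $\epsilon$ is at most a small constant times
$1/\ln|X|$. Then the least budget is $|X|^2B\Gamma/\epsilon^2$ up to logarithmic
factors (Theorem~\ref{thm:quad}). This is a factor $|X|$ above the rate
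of~\cite{vys}.
\end{enumerate}
Hence \emph{a budget independent of $|X|$ is possible for every $\epsilon$ if
and only if $\gamma=\beta$}. The lower bounds remain valid when the output may
be a randomized stationary policy.

Our algorithm builds the small policy set that~\cite{chang} takes as given. Only
a bounded number of states can be visited often, and we try all assignments of
actions to them. At the other states we act greedily for a Lagrangian with a
small random perturbation. The main step is to show that near-ties between
actions then have small occupancy, for all multipliers in a fine grid at once.
The policies in an optimal mixture therefore perform almost identically, and one
greedy policy can replace the mixture. This matters because the usual conversion
of a mixture to a stationary policy needs occupancy ratios at individual states,
which a bounded amount of forward simulation does not provide.

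Several ingredients come from earlier work. Enumeration of large items is
standard for knapsack problems~\cite{sahni}. Random perturbations have been used
to purify equilibria~\cite{harsanyi}, to isolate optima~\cite{bv}, to obtain
integral decisions from dual prices~\cite{awy}, and to break ties in tabular
MDPs and CMDPs~\cite{lwcc,vys}. In the last two works the separation between
actions shrinks with $|X|$, while ours does not. Our value estimator is that
of~\cite{bjkk}, and our final selection uses the trees of~\cite{kmntree}. The
quadratic lower bound uses moment matching~\cite{lns,cailow}. A lower bound
quadratic in $|X|$ is known for reward-free exploration~\cite{jksy}, where all
reward functions must be served at once. Here there is one known reward and one
known cost.

\section{Algorithm}
\label{sec:algo}

We describe the algorithm, called Freeze-Perturb-Select (FPS), for
$\gamma=\beta$. Given $\epsilon,\delta\in(0,1)$, set
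\[
\eta=\frac{\epsilon}{16},\quad \alpha=\frac{\eta}{\Gamma},\quad
H=\Bigl\lceil\Gamma\ln\frac1\alpha\Bigr\rceil,\quad
L=1+\ln\frac{5HB^{H+1}}{\alpha\delta},\quad
\theta=\frac{\alpha\eta}{2BL\Gamma}.
\]
Let $\Lambda$ be the set of probability vectors
$\lambda=(\lambda_0,\dots,\lambda_m)$ whose entries are multiples of
$1/\lceil2(m+1)/\theta\rceil$. Every probability vector is within
$\ell_1$-distance $\theta/2$ of $\Lambda$. Set also
\[
\tau=\frac{2\alpha^2}{\ln(5|\Lambda|/\delta)},\quad
H'=\Bigl\lceil\Gamma\ln\frac2\tau\Bigr\rceil,\quad
p=\frac{\tau}{2B^{H'}},\quad
M=\lceil144B\Gamma^2\rceil,\quad
n^*=\Bigl\lceil\Gamma\ln\frac4{\alpha\theta^2}\Bigr\rceil.
\]

The \textbf{Freezing} step produces a set $T\subseteq X$. For an assignment
$\sigma$ of admissible actions to the states of $T$, let $\mathcal M_\sigma$ be
the system with action sets $A_\sigma(y)=\{\sigma(y)\}$ for $y\in T$ and
$A_\sigma(y)=A(y)$ for $y\notin T$.

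The \textbf{Perturbation} step attaches to each state-action pair an independent
variable $\xi(y,a)$ with density $Le^{Lz}/(e^L-1)$ on $[0,1]$. It is computed
from a table entry reserved for $(y,a)$, and only when needed. With $g_0=R$ and
$g_j=1-C_j$ for $j\geq1$, define
\[
r_\lambda(y,a,w)=(1-\eta)\sum_{j=0}^m\lambda_jg_j(y,a,w)+\eta\,\xi(y,a)\in[0,1].
\]
Let $Q_\lambda$ be the optimal action-value function of $\mathcal M_\sigma$ for
this reward, with $\sigma$ left out of the notation:
\[
Q_\lambda(y,a)=E_w\bigl[(1-\gamma)r_\lambda(y,a,w)+\gamma U_\lambda(f(y,a,w))\bigr],
\qquad U_\lambda(y)=\max_{a\in A_\sigma(y)}Q_\lambda(y,a).
\]

We estimate $Q_\lambda$ recursively. Put $\hat U_0=0$ and, for $n\geq1$,
\begin{equation}
\hat Q_n(y,a)=\frac{1-\gamma}{M^n}\sum_{i=1}^{M^n}r_\lambda(y,a,w_{0,i})
+\sum_{l=1}^{n-1}\frac{\gamma}{M^{n-l}}\sum_{i=1}^{M^{n-l}}
\bigl[\hat U_l(y_{l,i})-\hat U_{l-1}(y_{l,i})\bigr],
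\label{eq:ml}
\end{equation}
where $y_{l,i}=f(y,a,w_{l,i})$ and
$\hat U_n(y)=\max_{a\in A_\sigma(y)}\hat Q_n(y,a)$. Each disturbance is a separate
table entry, indexed by the state at the root of the recursion and by its position
in the recursion. Thus all recursive evaluations use fresh disturbances, and
different roots use independent ones. The same entries serve all
$(\sigma,\lambda)$.

\medskip
\noindent\textbf{Freeze-Perturb-Select (FPS)}
\begin{itemize}
\item[1.] \textbf{Freezing:} Simulate
$N_1=\lceil p^{-1}\ln(5H'/(p\delta))\rceil$ independent paths from $x$, choosing
admissible actions uniformly at random. Let $T$ be the set of states that they
visit at times $t<H'$.
\item[2.] \textbf{Perturbation:} For each assignment $\sigma$ on $T$ and each
$\lambda\in\Lambda$, define
\[
\hat\pi_{\sigma,\lambda}(y)=\argmax_{a\in A_\sigma(y)}\hat Q_{n^*}(y,a),
\]
with ties broken in a fixed order. Let $\Pi'$ be the list of these candidate
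policies. Their actions are computed only on demand.
\item[3.] \textbf{Selection:}
\begin{itemize}
\item[3.1] Draw $N_2=\lceil\ln(10(m+1)|\Pi'|/\delta)/(2\alpha^2)\rceil$ fresh
sequences $(w_0,\dots,w_{H-1})$. For each, simulate from $x$ all admissible
action sequences of length $H$.
\item[3.2] At each state reached before time $H$, make the calls that
(\ref{eq:ml}) requires for $n=n^*$ with the unrestricted action sets. These
determine the action of every candidate there.
\item[3.3] For each $\pi\in\Pi'$, let $\hat V^\pi$ and $\hat J_j^\pi$ be the
means, over its $N_2$ paths, of the normalized sums in (\ref{eq:V}) and
(\ref{eq:J}) restricted to $t<H$.
\item[3.4] Return a candidate that maximizes $\hat V^\pi$ subject to
$\hat J_j^\pi\leq K_j+14\eta$ for all $j$. If none qualifies, return any
candidate.
\end{itemize}
\end{itemize}

\section{Convergence Analysis}
\label{sec:conv}

Our first goal is to show that, when $\gamma=\beta$, the list $\Pi'$ can stand
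in for $\Pi$. For $\pi\in\Pi$, define
\[
q^\pi(y)=(1-\gamma)\sum_{t\geq0}\gamma^t\Pr\{x_t=y\},\qquad
F_j(\pi)=\sum_yq^\pi(y)E_w[g_j(y,\pi(y),w)].
\]
Then $q^\pi$ is a probability distribution on $X$, $F_0(\pi)=V^\pi$, and
$F_j(\pi)=1-J_j^\pi$ for $j\geq1$.

We use two elementary facts about a set $Y\subseteq X$. Let $p_h(Y)$ be the
probability that a path with uniformly random actions visits $Y$ at some time
$t<h$. A path of at most $h$ steps is at most $B^h$ times as likely under $\pi$
as under random actions. Hence
\begin{equation}
q^\pi(Y)\leq\gamma^h+B^hp_h(Y)\quad\mbox{for all }\pi\in\Pi.
\label{eq:dom}
\end{equation}
Next, suppose that $\pi$ and $\pi'$ agree at every state outside $Y$ that both
reach with positive probability. Under common disturbances, their paths coincide
up to the first time $t_Y$ at which $Y$ is visited. Since
$q^\pi(Y)\geq(1-\gamma)E[\gamma^{t_Y}]$,
\begin{equation}
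|F_j(\pi)-F_j(\pi')|\leq E[\gamma^{t_Y}]\leq\Gamma q^\pi(Y)\quad\mbox{for all }j.
\label{eq:couple}
\end{equation}

The first lemma is a version of the error bound of~\cite{bjkk}, which we prove
in the form needed here.

\begin{lem}
\label{lem:ml}
Fix $T,\xi,\sigma$ and $\lambda$. For every $y\in X$ and $n\geq1$,
\[
E\Bigl[\max_{a\in A_\sigma(y)}|\hat Q_n(y,a)-Q_\lambda(y,a)|^2\Bigr]\leq e^{-n/\Gamma}.
\]
At most $(6BM)^n$ calls determine $\hat Q_n(y,\cdot)$ for all $(\sigma,\lambda)$.
\end{lem}
\begin{IEEEproof}
Let $e_n^2$ be the maximum over $y$ of the left side, and let $e_0=1$. Then
$\hat U_n(y)-U_\lambda(y)$ has $L^2$-norm at most $e_n$ for all $n\geq0$. The sum
over $l$ in (\ref{eq:ml}) telescopes in expectation, so the bias of
$\hat Q_n(y,a)$ is at most $\gamma e_{n-1}$ in absolute value. The summands at
level $l$ are independent and have $L^2$-norm at most $e_l+e_{l-1}$. Bounding the
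largest squared fluctuation over the actions by the sum of the squares, we get
\[
e_n\leq\gamma e_{n-1}+\sqrt B\Bigl[M^{-n/2}
+\sum_{l=1}^{n-1}M^{-(n-l)/2}(e_l+e_{l-1})\Bigr].
\]
Let $\rho=(1+\gamma)/2\geq1/2$ and $z=1/(\rho\sqrt M)\leq1/2$. If
$e_l\leq\rho^l$ for $l<n$, the bracket is at most
$3\rho^n\sum_{i\geq1}z^i\leq6\rho^{n-1}/\sqrt M$. As
$6\sqrt{B/M}\leq(1-\gamma)/2$, this gives $e_n\leq\rho^n\leq e^{-n/(2\Gamma)}$.

The number $c_n$ of calls with unrestricted action sets satisfies $c_0=0$ and
\[
c_n\leq B\Bigl[M^n+\sum_{l=1}^{n-1}M^{n-l}(1+c_l+c_{l-1})\Bigr].
\]
By induction, $c_n\leq3B\sum_{l=0}^{n-1}M^{n-l}(6BM)^l\leq(6BM)^n$. Each
$(\sigma,\lambda)$ uses a subset of these calls.
\end{IEEEproof}

Call a state $y$ \emph{heavy} if $q^\pi(y)>\tau$ for some $\pi\in\Pi$. For
$\lambda\in\Lambda$, let $\pi_\lambda$ be a policy of $\mathcal M_\sigma$ that is
greedy for $Q_\lambda$ at every state. Its set of \emph{near-ties} is
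\[
G_\lambda=\{y:\ U_\lambda(y)-Q_\lambda(y,a)\leq\theta
\mbox{ for some }a\in A_\sigma(y)\setminus\{\pi_\lambda(y)\}\}.
\]
Since $\theta$ does not depend on $|X|$, this set may be large. The next lemma
shows that $\pi_\lambda$ seldom visits it, even though both depend on $\xi$.

\begin{lem}
\label{lem:tie}
Fix a set $T$ that contains all heavy states, and fix $\sigma$. With probability
at least $1-2\delta/5$ over $\xi$, we have
$q^{\pi_\lambda}(G_\lambda)\leq4\alpha$ for all $\lambda\in\Lambda$.
\end{lem}
\begin{IEEEproof}
Let $Y_0$ be the set of states $y$ with $\xi(y,a)<1/L$ for some $a$. We have
$\Pr\{\xi(y,a)<1/L\}=(e-1)/(e^L-1)\leq e^{1-L}$, so
$E[p_H(Y_0)]\leq HBe^{1-L}$. By Markov's inequality and the choice of $L$,
$B^Hp_H(Y_0)\leq\alpha$ except with probability $\delta/5$. Since
$\gamma^H\leq\alpha$, (\ref{eq:dom}) then gives
\begin{equation}
q^\pi(Y_0)\leq2\alpha\quad\mbox{for all }\pi\in\Pi.
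\label{eq:Y0}
\end{equation}

Fix $\lambda\in\Lambda$ and a policy $\pi$ of $\mathcal M_\sigma$. The normalized
value function $U^\pi$ of $\pi$ for the reward $r_\lambda$ depends on $\xi$ only
through $\xi_\pi=(\xi(y,\pi(y)))_{y\in X}$. For each pair $(y,a)$ with
$a\in A_\sigma(y)\setminus\{\pi(y)\}$, we can therefore write
\[
U^\pi(y)-E_w\bigl[(1-\gamma)r_\lambda(y,a,w)+\gamma U^\pi(f(y,a,w))\bigr]
=\frac{\eta}{\Gamma}\bigl(u(y,a)-\xi(y,a)\bigr),
\]
where $u(y,a)$ is a function of $\xi_\pi$. By the optimality equation, $\pi$ is
greedy for $Q_\lambda$ if and only if $\xi(y,a)\leq u(y,a)$ for all these pairs.
In that case the displayed quantity equals $U_\lambda(y)-Q_\lambda(y,a)$. An
equality $\xi(y,a)=u(y,a)$ has probability zero, and there are finitely many
policies. So the greedy policy is almost surely unique.

Now condition on $\xi_\pi$ and on the event $\{\pi_\lambda=\pi\}$. This event
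restricts each remaining $\xi(y,a)$ separately. These variables thus stay
independent, each conditioned to be at most $u(y,a)$. Their original density is
increasing on $[0,1]$. Hence, for $u\geq1/L$ and $t>0$,
\[
\Pr\{\xi(y,a)\geq u-t\mid\xi(y,a)\leq u\}
\leq\frac{Lt}{1-e^{-L\min\{u,1\}}}\leq2Lt.
\]
Let $G'$ be the set of states $y$ having an action
$a\in A_\sigma(y)\setminus\{\pi(y)\}$ with $u(y,a)\geq1/L$ and
$\xi(y,a)\geq u(y,a)-\theta\Gamma/\eta$. Then $G_\lambda\subseteq G'\cup Y_0$.
The events $\{y\in G'\}$ are conditionally independent, and each has probability
at most $2BL\theta\Gamma/\eta=\alpha$.

No state of $T$ lies in $G'$, and $\sum_{y\notin T}q^\pi(y)^2\leq\tau$.
Hoeffding's inequality~\cite{hoeff} therefore bounds the conditional probability
of $q^\pi(G')>2\alpha$ by $e^{-2\alpha^2/\tau}=\delta/(5|\Lambda|)$. We remove the
conditioning, take a union bound over $\Lambda$, and add (\ref{eq:Y0}).
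\end{IEEEproof}

We can now show that any fixed policy is likely to have a substitute in $\Pi'$.

\begin{thm}
\label{thm:cand}
Let $\gamma=\beta$ and fix $\pi^*\in\Pi$. With probability at least
$1-4\delta/5$, some $\pi\in\Pi'$ satisfies $F_j(\pi)\geq F_j(\pi^*)-12\eta$ for
all $j=0,\dots,m$.
\end{thm}
\begin{IEEEproof}
Since $\gamma^{H'}\leq\tau/2$, (\ref{eq:dom}) shows that every heavy state has
$p_{H'}(\{y\})\geq p$. As $\sum_yp_{H'}(\{y\})\leq H'$, there are at most $H'/p$
heavy states. So $T$ contains all of them, except with probability
$(H'/p)e^{-pN_1}\leq\delta/5$. Fix such a $T$ and let $\sigma$ be the restriction
of $\pi^*$ to $T$. Then fix a $\xi$ for which the conclusion of
Lemma~\ref{lem:tie} holds.

Consider the finite zero-sum game in which the maximizer picks a stationary
non-randomized policy $\pi$ of $\mathcal M_\sigma$, the minimizer picks
$j\in\{0,\dots,m\}$, and the payoff is
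\[
(1-\eta)\bigl(F_j(\pi)-F_j(\pi^*)\bigr)+\eta\sum_yq^\pi(y)\xi(y,\pi(y)).
\]
Its value is nonnegative because the maximizer can pick $\pi^*$. Let $\nu$ and
$\lambda^*$ be optimal mixed strategies of the two players. Then
\begin{equation}
\sum_{\pi'}\nu(\pi')F_j(\pi')\geq F_j(\pi^*)-\frac{\eta}{1-\eta}
\geq F_j(\pi^*)-2\eta\quad\mbox{for all }j.
\label{eq:mix}
\end{equation}
Each $\pi'$ in the support of $\nu$ is a best response to $\lambda^*$, and so is
optimal from $x$ for the reward $r_{\lambda^*}$. It is thus greedy for
$Q_{\lambda^*}$ at every state that it reaches with positive probability.

Choose $\lambda\in\Lambda$ with $\|\lambda-\lambda^*\|_1\leq\theta/2$. Then
$\|Q_\lambda-Q_{\lambda^*}\|_\infty\leq\theta/2$. At each state $y$ that $\pi'$
reaches, it follows that $U_\lambda(y)-Q_\lambda(y,\pi'(y))\leq\theta$, so
$\pi'(y)=\pi_\lambda(y)$ unless $y\in G_\lambda$. By (\ref{eq:couple}) and
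Lemma~\ref{lem:tie}, $|F_j(\pi')-F_j(\pi_\lambda)|\leq4\Gamma\alpha=4\eta$.
Together with (\ref{eq:mix}), this gives
\begin{equation}
F_j(\pi_\lambda)\geq F_j(\pi^*)-6\eta\quad\mbox{for all }j.
\label{eq:pure}
\end{equation}

It remains to pass from $\pi_\lambda$ to $\hat\pi_{\sigma,\lambda}$. Let $Y_1$ be
the set of $y\notin T$ with
$\max_a|\hat Q_{n^*}(y,a)-Q_\lambda(y,a)|>\theta/2$. The pair $(\sigma,\lambda)$
was chosen from $T$ and $\xi$ alone. So, given $T$ and $\xi$, the events
$\{y\in Y_1\}$ are independent. By Lemma~\ref{lem:ml}, each has probability at
most $4\theta^{-2}e^{-n^*/\Gamma}\leq\alpha$. Hoeffding's inequality gives
$q^{\pi_\lambda}(Y_1)\leq2\alpha$, except with probability
$e^{-2\alpha^2/\tau}\leq\delta/5$.

The policies $\hat\pi_{\sigma,\lambda}$ and $\pi_\lambda$ agree outside
$G_\lambda\cup Y_1$. By (\ref{eq:couple}), their values of each $F_j$ differ by
at most $6\Gamma\alpha=6\eta$. The claim follows from (\ref{eq:pure}), and the
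excluded events have total probability at most $4\delta/5$.
\end{IEEEproof}

The list $\Pi'$ does not depend on the thresholds $K_j$, and it can be made to
represent all of $\Pi$ at once. Add the functions $1-g_j$ to the criteria, which
makes Theorem~\ref{thm:cand} two-sided. Divide $[0,1]^{m+1}$ into
$\lceil1/\eta\rceil^{m+1}$ equal cubes, divide $\delta$ by this number, and apply
the theorem to one policy for each cube that contains a performance vector. With
probability $1-\delta$, every policy in $\Pi$ is then within $\epsilon$ of some
candidate in value and in every cost.

\subsection{The FPS algorithm performance}

The next theorem is our positive result. The constants hidden in its exponents
are absolute.

\begin{thm}
\label{thm:main}
Let $\gamma=\beta$ and $Z=mB\Gamma\ln(3/\delta)/\epsilon$. On every finite CMDP
with $\Pi_f^0\neq\emptyset$, FPS returns an $\epsilon$-solution in $\Pi$ with
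probability at least $1-\delta$. Its budget is $Z^{O(\Gamma\ln(B\Gamma))}$, and
$\ln|\Pi'|\leq Z^{O(\Gamma\ln B)}$.

If $\gamma\neq\beta$ and $\epsilon>2\Delta$, an $\epsilon$-solution is obtained
with the same probability and the same bounds, with $\epsilon-2\Delta$ replacing
$\epsilon$ in $Z$.
\end{thm}
\begin{IEEEproof}
Let $\gamma=\beta$. The sequences drawn in Step~3.1 are independent of $\Pi'$,
and truncation at $H$ changes a value by at most $\gamma^H\leq\alpha$. By
Hoeffding's inequality and a union bound, all estimates in Step~3.3 are within
$2\alpha\leq2\eta$ of the true values, except with probability $\delta/5$.

Apply Theorem~\ref{thm:cand} to a maximizer $\pi^*$ of $V^\pi$ over $\Pi_f^0$.
The resulting candidate has estimated costs at most $K_j+14\eta$ and estimated
value at least $V^{\pi^*}-14\eta$. So the returned policy has true costs at most
$K_j+16\eta$ and true value at least $V^{\pi^*}-16\eta$, and $16\eta=\epsilon$.

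Planning takes at most $N_1H'+2B^HN_2(1+(6BM)^{n^*})$ calls, and computing one
action takes at most $(6BM)^{n^*}$. The numbers $1/\alpha$, $L$, $1/\theta$,
$\ln|\Lambda|$ and $1/\tau$ are $Z^{O(1)}$, so $H$, $H'$ and $n^*$ are
$O(\Gamma\ln Z)$. Since $|\Pi'|\leq B^{N_1H'}|\Lambda|$, the numbers $N_1$,
$\ln|\Pi'|$ and $N_2$ are $Z^{O(\Gamma\ln B)}$. Finally,
$(6BM)^{n^*}=Z^{O(\Gamma\ln(B\Gamma))}$.

Now let $\gamma\neq\beta$. A normalized cost with discount factor $s$ is the
expected one-period cost at an independent time with law $(1-s)s^t$, $t\geq0$.
The times for $s=\gamma_0$ and $s=\gamma_1$ can be coupled so that, when the first
clock stops, the second also stops with probability
$(1-\gamma_1)/(1-\gamma_0)=1-\Delta$. Replacing $\beta$ by $\gamma$ therefore
changes each $J_j^\pi$ by at most $\Delta$. Run FPS with the single discount
factor $\gamma$, thresholds $K_j+\Delta$ and error $\epsilon-2\Delta$. Every
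policy in $\Pi_f^0$ is feasible for this problem, and a solution of it has
$\beta$-discounted costs at most $K_j+\epsilon$.
\end{IEEEproof}

Count arithmetic operations, comparisons of states and table look-ups as single
steps. Then the planning time is at most $|\Pi'|Z^{O(\Gamma\ln(B\Gamma))}$, which
is independent of $|X|$, and each action is computed in time
$Z^{O(\Gamma\ln(B\Gamma))}$. The proof uses only that $T$ contains the heavy
states. If all transition probabilities are at most $\tau$, we may take
$T=\{x\}$. The planning time is then polynomial in $1/\epsilon$ for fixed $m$,
$B$, $\gamma$ and $\delta$.

An exponent of order $\Gamma\ln B$ is needed even without constraints, by the
tree example of~\cite{kmn}. Take a $B$-ary tree of depth $h$ with
$\gamma^h>\epsilon$ and one hidden absorbing leaf of reward~1. Following an
$\epsilon$-solution finds this leaf, so $(h+1)N+1=\Omega(B^h)$. For
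$\gamma\geq1/2$, our exponent of $1/\epsilon$ is thus optimal within a factor
$O(1+\ln\Gamma/\ln B)$.

\subsection{The performance of any algorithm with unequal discount factors}

In this subsection $\gamma\neq\beta$ and $m=1$. (The lower bounds extend to
larger $m$ by adding zero costs.) We allow an algorithm to return at each state a
distribution over actions, and hence to deliver a randomized stationary policy.
It is still compared only with $\Pi_f^0$. Let $N^*$ be the least budget with which
an $\epsilon$-solution is returned with probability at least $2/3$ on every
feasible CMDP with $|X|$ states and $B$ actions. The upper bounds below are
attained with non-randomized outputs.

Both lower bounds use one family of CMDPs. In it, the best action at a state
depends on whether the state tends to be reached early or late, which cannot be
seen by simulating forward from that state.

Let $k=\lfloor|X|/8\rfloor\geq1$, let $\ell$ be an integer with
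$0\leq\ell\leq\log_2k$, and let $\omega\in(0,1]$. The state $x$ is the root of a
binary tree of depth $\ell$, in which the two actions at an inner node lead to its
children. The actions at the leaves are called \emph{arms}, and each arm $a$ has a
hidden vector $z^a\in[-1,1]^k$. For $1\leq i\leq k$ and $b=\pm1$ there are two more
states, $u_{i,b}$ and $v_{i,b}$. Any remaining states are unreachable.
\begin{itemize}
\item Under arm $a$, the system stays at its leaf with probability $\gamma_0$.
Otherwise it draws $i$ and $b$ uniformly and tosses a $\pm1$ coin with mean
$\omega z_i^a$. It moves to $u_{i,b}$ if the coin shows $b$, and to $v_{i,b}$ if
not.
\item The state $v_{i,b}$ has one action. The system stays there with probability
$\gamma_0$, and otherwise moves to $u_{i,b}$.
\item The state $u_{i,b}$ is absorbing and has two actions, ``on'' and ``off''.
Reward and cost both equal 1 under ``on'', and they are 0 in all other cases.
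\end{itemize}

For a randomized stationary policy $\pi$, let $\pi[a]$ be the probability of
leaving the tree through arm $a$, and let $\bar z=\sum_a\pi[a]z^a$. Let $o_{i,b}$
be the probability of ``on'' at $u_{i,b}$, and let $\bar o$ be the mean of these
$2k$ numbers. For $s\in\{\gamma,\beta\}$, put
\[
\phi_s=\frac{s(1-\gamma_0)}{1-s\gamma_0},\qquad
\kappa_s=\frac{s^\ell\phi_s(1+\phi_s)}2,\qquad
\chi_s=\frac{1-\phi_s}{1+\phi_s}.
\]
Here $\phi_s\in[\gamma_0/2,1)$ is the expected discount over one waiting period,
so $\kappa_s\geq\gamma_0^{\ell+1}/4$. Moreover,
\[
|\chi_\gamma-\chi_\beta|\geq\frac{|\phi_\gamma-\phi_\beta|}2
=\frac{(1-\gamma_0)(\gamma_1-\gamma_0)}{2(1-\gamma_0\gamma_1)(1-\gamma_0^2)}
\geq\frac\Delta8.
\]
Let $\varsigma$ be the sign of $\chi_\gamma-\chi_\beta$, and define
\[
S(\pi)=\frac{\varsigma}{k}\sum_{i=1}^k\bar z_i(o_{i,1}-o_{i,-1}),
\qquad \|z\|=\frac1k\sum_{i=1}^k|z_i|.
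\]
The normalized $s$-discounted return of $\pi$ is
\begin{equation}
s^\ell\phi_s\sum_{i,b}o_{i,b}
\frac{(1+b\omega\bar z_i)+\phi_s(1-b\omega\bar z_i)}{4k}
=\kappa_s\Bigl(\bar o+\frac{\varsigma\chi_s\omega}2S(\pi)\Bigr).
\label{eq:ret}
\end{equation}
This is $V^\pi$ for $s=\gamma$ and $J^\pi$ for $s=\beta$. Therefore
$V^\pi/\kappa_\gamma-J^\pi/\kappa_\beta=|\chi_\gamma-\chi_\beta|\,\omega S(\pi)/2$.
It follows that if $\pi^\circ\in\Pi$ satisfies
$K-\kappa_\beta\zeta\leq J^{\pi^\circ}\leq K$ for some $\zeta\geq0$, then every
$\epsilon$-solution $\pi$ satisfies
\begin{equation}
S(\pi)\geq S(\pi^\circ)-\frac{16}{\Delta\omega}
\Bigl(\zeta+\frac{8\epsilon}{\gamma_0^{\ell+1}}\Bigr).
\label{eq:cmp}
\end{equation}

We must also allow for the algorithm's freedom to choose $w$. For each arm, cut
$[0,1]$ into $n'$ equal intervals and permute them uniformly at random. Let $f$
apply this permutation and then the quantile function of the next-state
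distribution. A run of $r$ calls can be coupled to a run in which each newly
touched interval returns a fresh independent sample, and each old interval repeats
its sample. The coupling fails only if an image interval is drawn twice or contains
a jump of the quantile function, which has probability $O(r(r+|X|)/n')$. Below we
bound only expectations of bounded functions of single runs. Letting
$n'\to\infty$, we may thus assume that calls return independent samples.

\begin{thm}
\label{thm:linear}
There is an absolute constant $c>0$ such that, if $\gamma\neq\beta$, $B\geq2$,
$|X|\geq8$ and $\epsilon\leq\gamma_0\Delta/1024$, then
\[
N^*\geq c\,\gamma_0^2\Delta^2\,\frac{\Gamma_0|X|}{\epsilon^2}.
\]
For fixed $\gamma,\beta,B$ and such an $\epsilon$, we have $N^*=\Theta(|X|)$.
\end{thm}
\begin{IEEEproof}
Take $\ell=0$, $\omega=512\epsilon/(\gamma_0\Delta)\leq1/2$, and a single arm whose
vector $z$ is uniform on $\{\pm1\}^k$. Let $\pi^\circ$ choose ``on'' at $u_{i,b}$
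exactly when $b=\varsigma z_i$. Then $\bar o=1/2$ and $S(\pi^\circ)=1$. By
(\ref{eq:ret}), $J^{\pi^\circ}$ does not depend on $z$, and we take it as $K$. By
(\ref{eq:cmp}), every $\epsilon$-solution has $S\geq3/4$. As $S\geq-1$ always, the
output of a successful algorithm has
$E[S]\geq\frac23\cdot\frac34-\frac13=\frac16$.

With budget $N$, each $o_{i,b}$ is computed in a run of at most $2N$ calls. Fix all
coordinates of $z$ except $z_i$. The Kullback--Leibler (KL) divergence between the
laws of one call under $z_i=1$ and $z_i=-1$ is at most
\[
\frac{1}{\Gamma_0k}\,\omega\ln\frac{1+\omega}{1-\omega}\leq\frac{4\omega^2}{\Gamma_0k}.
\]
By the chain rule and Pinsker's inequality, the two laws of the run are within
total variation distance $2\omega\sqrt{N/(\Gamma_0k)}$. So
$|E[z_io_{i,b}]|\leq\omega\sqrt{N/(\Gamma_0k)}$, and
$E[S]\leq2\omega\sqrt{N/(\Gamma_0k)}$. Hence $N\geq\Gamma_0k/(144\omega^2)$, which
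is the lower bound.

The upper bound is that of~\cite{kmntree}. Run Steps~3.1, 3.3 and~3.4 of FPS with
$\Pi$ in place of $\Pi'$ and $\Gamma_1$ in place of $\Gamma$, giving each criterion
its own discount factor. As in the proof of Theorem~\ref{thm:main}, this returns an
$\epsilon$-solution. It takes at most $2B^HN_2=O(|X|)$ calls, since
$\ln|\Pi|\leq|X|\ln B$. The same holds for any fixed $m$.
\end{IEEEproof}

The next theorem shows that nearly this price must be paid for a constant fraction
of all arms, merely to decide which arm to take. We use the following fact
from~\cite[Lemma~1]{cailow}, combined with Bernstein's estimate for polynomial
approximation of $|t|$, which is also stated there. There is an absolute constant
$c_0>0$ such that, for every even $D\geq2$, there are probability measures
$\nu_0,\nu_1$ on $[-1,1]$ with equal moments of orders $0,\dots,D$ and
\begin{equation}
g:=\mu_1-\mu_0\geq c_0/D,\qquad\mbox{where }\mu_j=\int|t|\,\nu_j(dt).
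\label{eq:prior}
\end{equation}

\begin{thm}
\label{thm:quad}
There are absolute constants $c,C>0$ for which the following holds. Let
$\gamma\neq\beta$, $B\geq2$, $|X|\geq C/\Delta^2$ and
$\epsilon\leq c\gamma_0\Delta/\ln|X|$. Then
\[
N^*\geq c\,\gamma_0^2\Delta^2\,\frac{\Gamma_0|X|B}{\epsilon^2\ln|X|}.
\]
If in addition $\Gamma_0\geq\log_2|X|$, then
\[
c\,\Delta^2\,\frac{\Gamma_0|X|^2B}{\epsilon^2\ln^2|X|}\ \leq\ N^*\ \leq\
\tilde O\Bigl(\frac{\Gamma_1|X|^2B}{\epsilon^2}\Bigr).
\]
For $\Delta\in[1/4,3/4]$, the last two bounds agree up to logarithmic factors.
\end{thm}
\begin{IEEEproof}
Take $\ell=0$ for the first lower bound and $\ell=\lfloor\log_2k\rfloor$ for the
second. In both cases $\gamma_0^\ell\geq1/4$. Give each leaf $B$ arms, so that there
are $I=2^\ell B\geq2$ arms. Let $D$ be the least even integer that is at least
$11\log_2(100k)$, and put
\[
\omega=\frac{1024\,\epsilon D}{c_0\gamma_0^{\ell+1}\Delta}.
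\]
For small $c$ and large $C$, we have $\omega\leq1$, $k>256/(\Delta g)$ and
$kg^2\geq1600$.

For $j=0,1$, let $\nu_j'$ be the product measure $\nu_j^k$ conditioned on
$\bigl|\|z\|-\mu_j\bigr|\leq g/8$. By Chebyshev's inequality, conditioning changes
it by at most $16/(kg^2)\leq0.01$ in total variation. Choose an arm $a^*$ uniformly.
Draw $z^{a^*}$ from $\nu_1'$ and all other vectors from $\nu_0'$, independently.

\emph{Every $\epsilon$-solution reveals $a^*$.} Put $S_0=\mu_1-g/8>0$ and
\[
K=\kappa_\beta\Bigl(\frac12+\frac{\varsigma\chi_\beta\omega}2S_0+\frac\omega k\Bigr).
\]
This threshold is positive and does not depend on the hidden data. Consider the
policies in $\Pi$ that take arm $a^*$ and, for each $i$, choose ``on'' at exactly
one of $u_{i,1}$ and $u_{i,-1}$. Changing these choices one at a time moves $S$ from
$\|z^{a^*}\|\geq S_0$ to $-\|z^{a^*}\|$ in steps of at most $2/k$. So one such
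policy $\pi^\circ$ has $S_0\leq S(\pi^\circ)\leq S_0+2/k$.

By (\ref{eq:ret}), $K-2\kappa_\beta\omega/k\leq J^{\pi^\circ}\leq K$. By
(\ref{eq:cmp}) and (\ref{eq:prior}), every $\epsilon$-solution $\pi$ has
\[
S(\pi)\geq S_0-\frac{32}{\Delta k}-\frac{c_0}{8D}>S_0-\frac g4.
\]
On the other hand, if $\pi[a^*]\leq1/2$, then
\[
S(\pi)\leq\sum_a\pi[a]\,\|z^a\|\leq\mu_0+\frac g2+\frac g8=S_0-\frac g4.
\]
So every $\epsilon$-solution has $\pi[a^*]>1/2$, and following its most likely
action from the root leads to $a^*$. A successful algorithm with budget $N$ thus
gives a guess $\hat a$, computed with at most $(\ell+2)N$ calls, such that
$\Pr\{\hat a=a^*\}\geq2/3$.

\emph{Testing one arm takes many calls.} Let $n_0=D/(4e\omega^2)\geq D/11$ and
$n=\lfloor\Gamma_0kn_0/(2e)\rfloor$. Consider $n$ calls to an arm whose vector has
law $\nu_0^k$ or $\nu_1^k$. Which calls leave the tree, and the pairs $(i,b)$ that
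they draw, have the same law in both cases. The number of coins tossed for a given
$i$ is binomial with mean at most $n_0/(2e)$. By the Chernoff bound, all $k$ of
these numbers are at most $n_0$, except with probability $k2^{-n_0}\leq0.01$.

Condition on these data. The coins for different indices $i$ are then independent.
Under $\nu_j$, the outcomes $b_1,\dots,b_r$ of the $r\leq n_0$ coins for one index
have density
\[
\int\prod_{h=1}^r(1+\omega tb_h)\,\nu_j(dt)
=\sum_{W\subseteq\{1,\dots,r\}}\omega^{|W|}
\Bigl(\int t^{|W|}\nu_j(dt)\Bigr)\prod_{h\in W}b_h
\]
with respect to the uniform law on $\{\pm1\}^r$. The products
$\prod_{h\in W}b_h$ are orthonormal, and the moments agree up to order $D$. So the
squared $L^2$-distance between the two densities is at most
\[
4\sum_{d>D}\binom rd\omega^{2d}\leq4\sum_{d>D}\Bigl(\frac{er\omega^2}d\Bigr)^d
\leq\frac43\,4^{-D}.
\]
Their total variation distance is therefore at most $2^{-D}$, and the $k$ indices
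together contribute at most $0.01$. Adding the exceptional event and the two
conditionings, we find that the laws of $n$ calls under $\nu_0'$ and $\nu_1'$ are
within total variation distance $0.04$.

\emph{Many arms must be tested.} Let $P_a$ be the law of the run given $a^*=a$, and
let $P_0$ be its law when all vectors are drawn from $\nu_0'$. Let $N_a$ be the
number of calls to arm $a$. The event $\{\hat a=a\}\cup\{N_a>n\}$ depends on that
arm only through its first $n$ samples. Hence
\[
P_a\{\hat a=a\}\leq P_0\{\hat a=a\}+P_0\{N_a>n\}+0.04.
\]
Averaging over $a$ and using $\sum_aN_a\leq(\ell+2)N$, we obtain
\[
\frac23\leq\frac1I+\frac{(\ell+2)N}{I(n+1)}+0.04.
\]
Therefore
\[
N\geq\frac{0.12\,I(n+1)}{\ell+2}\geq
\frac{0.12\cdot2^\ell B}{\ell+2}\cdot\frac{\Gamma_0kD}{8e^2\omega^2}.
\]
Substituting $\omega$ and $D=O(\ln|X|)$ gives both lower bounds. In the second case
we also use $\gamma_0\geq1/2$.

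\emph{The upper bound.} A bound of this order is known for
$\gamma=\beta$~\cite{hks}. We use the KL argument of~\cite{luyi}, which applies to
each discount factor separately. Make $r$ calls at every state-action pair. By the
method of types, with probability at least $5/6$ every empirical next-state
distribution has KL divergence at most
\[
d_r=\frac{|X|\ln(r+1)+\ln(6|X|B)}{r}
\]
from the true one. For any policy, stop the path at the geometric time belonging to
either discount factor. By the chain rule, its laws in the empirical and true models
have KL divergence at most $\Gamma_1d_r$. By Pinsker's inequality, they are within
total variation distance $\sqrt{\Gamma_1d_r/2}$.

For a suitable $r=\tilde O(\Gamma_1|X|/\epsilon^2)$, this distance is at most
$\epsilon/4$, and with probability at least $5/6$ all mean rewards and costs are
estimated within $\epsilon/4$. All values and costs in the empirical model are then
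accurate within $\epsilon/2$. Maximizing the empirical value over the policies in
$\Pi$ with empirical cost at most $K+\epsilon/2$ gives an $\epsilon$-solution. The
last assertion follows from $\Gamma_1=\Gamma_0/(1-\Delta)$.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:conc}

The lower bounds arise from stationarity and unequal discounting together. If the
policy may depend on time, FPS applies to any $\gamma$ and $\beta$. Append to the
state a clock that stops at $h=\lceil\Gamma_1\ln(2/\epsilon)\rceil$. Multiply the
reward and the costs at time $t<h$ by $(\gamma/\gamma_1)^t$ and
$(\beta/\gamma_1)^t$, respectively, and set them to zero afterwards. Then run FPS
with discount factor $\gamma_1$, thresholds $K_j(1-\gamma_1)/(1-\beta)$ and error
$\epsilon/(2\Gamma_1)$. This gives a non-randomized Markov $\epsilon$-solution with
a budget independent of $|X|$.

Some quantitative questions remain open. For $\gamma\neq\beta$, we have located the
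smallest error attainable with a budget independent of $|X|$ only between
$\gamma_0\Delta/1024$ and $2\Delta$. We have not determined the best exponent in
Theorem~\ref{thm:main}. Finally, although FPS does not enumerate $\Pi$, it does
enumerate the assignments on $T$, and its planning time is exponential in a power of
$1/\epsilon$. A practical version would need a more selective search over these
assignments.

\end{document}
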